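\documentclass[aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\bra}{\langle}{\rvert}
\DeclarePairedDelimiter{\ket}{\lvert}{\rangle}
\newcommand{\ketbra}[2]{\lvert#1\rangle\!\langle#2\rvert}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hc}{\mathrm{h.c.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A simple proof of efficient fidelity estimation in a polynomial subspace}
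\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Direct fidelity estimation (DFE) measures the overlap of an unknown state with a target, at a cost that depends on the available measurements. Wong et al.\ showed that efficient DFE of one state extends, through Hadamard tests, to the subspace generated from that state by a few unitaries. Here, we give a simpler proof of their theorem. It applies one identity for the ordinary Hadamard test twice, once on each side of a measurement, and needs no case distinction, polarization formula, or iteration over the generators. The proof also makes the cost explicit. If the base state has cost $z$ and the subspace is spanned by $L$ states with Gram matrix $G$, then every state in the subspace has cost at most $8zL\norm{G^+}_2$. An example shows that only the constant can be improved.
\end{abstract}

\maketitle

\section{Introduction}

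The density matrix of an $m$-partite system has exponentially many entries, which puts full tomography out of reach unless $m$ is small. Fewer measurements are needed when the state has low rank~\cite{gross} or a matrix product structure~\cite{cramer}. One can also ask for less information. Direct fidelity estimation (DFE)~\cite{flammia,dasilva} returns only the overlap with a known pure state, by sampling from an expansion of its projector in measurable operators.

Between these two tasks lies the reconstruction of a state inside a small subspace, which He et al.~\cite{he} carried out for bosonic modes. The general theory is due to Wong et al.~\cite{wong}. Their main result, Theorem~1 of Ref.~\cite{wong}, concerns the span of the states reached from a base state by at most $k$ unitaries from a given set. It states that efficient DFE of the base state carries over to this neighborhood, up to the conditioning of a Gram matrix, once Hadamard tests of the unitaries are allowed.

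The only proof we know of is the brief one in Ref.~\cite{wong}. It handles diagonal matrix elements by rotating back to the base state. For off-diagonal elements, it uses a polarization formula in the sum and difference of two unitaries and chains up to $2k$ tests. Several steps are left to the reader. These are the imaginary parts, the growth of the cost along the chain, and the constant term of the base estimator, which stops being free when it is placed between two different unitaries.

We replace these constructions with one observation. If a measurement $B$ has values in $[-1,1]$ and $V$ is any product of generators, then $VB=B_x-iB_y$ for two other measurements with values in $[-1,1]$. Using this once on the left and once on the right gives a single inequality, and both assertions of the theorem follow from it.

The circuit behind this observation is well known. It is the one-ancilla interferometer of Ref.~\cite{somma} followed by a measurement of the system, and the identity appears, for example, as Eq.~(7) of Faehrmann, Eisert, and Kueng~\cite{shadow}. Consecutive tests with a fresh ancilla were used for correlation functions by Del Re et al.~\cite{delre}, and Hadamard tests were recently applied to fidelity estimation by Park et al.~\cite{park}. Sampling pairs of terms from a linear combination of unitaries, with overhead given by the squared $\ell_1$ norm, is the method of Refs.~\cite{faehrmann,wang,chakraborty}. That method uses gates conditioned on both states of the ancilla, which we do not need. Our contribution is the direct reduction of the theorem to the ordinary test, together with the sharp form of the bound.

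In the following, we first bound the coefficients of a state in the neighborhood. We then define the DFE cost and state the identity and the theorem. Finally, we deduce the tomography guarantee and give an example that meets the bound up to its constant.

\section{Summary of results}

TABLE~\ref{tab} compares our bounds with those of Ref.~\cite{wong}. The complete proof consists of Lemma~\ref{lem:gram} and Appendix~\ref{app:proofs}. It relies on no result of Ref.~\cite{wong}, and it holds in any dimension, so bosonic modes are included.

The remaining material is supplementary. Appendix~\ref{app:conv} treats stricter conventions for the controlled gates. Appendix~\ref{app:contrast} gives a short proof of the other theorem of Ref.~\cite{wong}, on measurement contrast.

\begin{table}[t]
\begin{tabular}{|l||c|c|}
\hline
 & Ref.~\cite{wong} & This work\\ \hline\hline
Matrix element & $\poly(m)$ & $\le 16z$\\ \hline
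Any state & $\poly(m,\norm{G^+}_2)$ & $\le 8zL\norm{G^+}_2$\\ \hline
Worst case & & $\ge zL\norm{G^+}_2$\\ \hline
\end{tabular}
\caption{DFE cost in a neighborhood spanned by $L$ states with Gram matrix $G$, when the base state has cost $z$. The upper bounds are Theorem~\ref{th:main} and hold for every $k$. The last row is Proposition~\ref{prop:sharp}.\label{tab}}
\end{table}

\section{Neighborhood subspace}

Fix a unit vector $\ket{\psi}$, the base state, and a finite set $\cU$ of unitaries, the generators. We write $P=\proj{\psi}$. We assume that the Hilbert space has dimension at least two, since all costs below vanish otherwise.

\begin{definition}
A \emph{word} is a finite product of elements of $\{I\}\cup\cU$. Let $V_1,\dots,V_L$ list the words with $k$ factors, so that $L\le(\abs{\cU}+1)^k$. The neighborhood of $\ket{\psi}$ and its Gram matrix are
\begin{align}
N_k(\ket{\psi},\cU)&=\spn\{V_a\ket{\psi}:1\le a\le L\},\\
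G_{ab}&=\bra{\psi}V_a^\dagger V_b\ket{\psi}.
\end{align}
For $\alpha\in\mathbb{C}^L$, we set $\ket{\psi_\alpha}=\sum_a\alpha_aV_a\ket{\psi}$.
\end{definition}

The spanning states may be linearly dependent, and our arguments apply equally to any shorter list with the same span. The pseudoinverse $G^+$ has operator norm $\norm{G^+}_2$, the reciprocal of the least positive eigenvalue of $G$.

\begin{lemma}\label{lem:gram}
Every unit vector in $N_k(\ket{\psi},\cU)$ equals $\ket{\psi_\alpha}$ for some $\alpha$ with $\norm{\alpha}_1^2\le L\norm{G^+}_2$.
\end{lemma}

\begin{proof}
Since $\langle\psi_\alpha|\psi_\alpha\rangle=\alpha^\dagger G\alpha$, removing the component of $\alpha$ in $\ker G$ does not change $\ket{\psi_\alpha}$. After removing it,
\begin{equation*}
1=\alpha^\dagger G\alpha\ge\frac{\norm{\alpha}_2^2}{\norm{G^+}_2}\ge\frac{\norm{\alpha}_1^2}{L\norm{G^+}_2}.\qedhere
\end{equation*}
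\end{proof}

\section{Direct fidelity estimation with Hadamard tests}\label{sec:dfe}

We use the cost model of Ref.~\cite{wong}. A \emph{measurement} $M$ is a POVM $\{\Lambda_\omega\}$ with bounded real values $\lambda_\omega$ attached to its outcomes. The same letter denotes the operator $\sum_\omega\lambda_\omega\Lambda_\omega$, and $r(M)=\sup_\omega\lambda_\omega-\inf_\omega\lambda_\omega$ is its range.

\begin{definition}
The DFE cost of a Hermitian operator $\cO$ with a set of measurements $\cM$ is
\begin{equation}
Z_\cM(\cO)=\inf\sum_j\abs{f_j}\,r(M_j),
\end{equation}
where the infimum runs over all decompositions $\cO=CI+\sum_jf_jM_j$ with $M_j\in\cM$ and real $C,f_j$.
\end{definition}

For continuous families of measurements, sums over $j$ may be read as integrals throughout.

\begin{definition}\label{def:had}
Given a base set $\cM'$, its \emph{Hadamard-test expansion} $\cM$ consists of the following procedures. Prepare ancilla qubits in $\ket{+}$ and run a sequence of gates from $\cU$, each controlled by one of the ancillas. Then measure the ancillas, perform a measurement from $\cM'$ on the system, and report a value computed from the outcomes.
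\end{definition}

We label gates by their action on observables, so the gate labeled $U$ applies a controlled $U^\dagger$ to the state. The proof in Ref.~\cite{wong} uses the same direction when it rotates a spanning state back to $\ket{\psi}$. The opposite convention is treated in Appendix~\ref{app:conv}.

We call an element of $\cM$ a \emph{unit measurement} if its values lie in $[-1,1]$. The following is the only fact about Hadamard tests that we need.

\begin{lemma}\label{lem:had}
For every unit measurement $B$ and every word $V$, there are unit measurements $B_x,B_y$ such that
\begin{equation}\label{eq:key}
VB=B_x-iB_y,\qquad BV^\dagger=B_x+iB_y.
\end{equation}
\end{lemma}

Thus multiplication by a word, on either side, turns one unit measurement into two. Since $\ketbra{\psi_\alpha}{\psi_\beta}$ is a linear combination of the operators $V_aPV_b^\dagger$, its cost can be bounded by counting terms.

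\begin{theorem}\label{th:main}
Let $z=Z_{\cM'}(P)<\infty$, and let $\cM$ be the Hadamard-test expansion of $\cM'$. For all $\alpha,\beta\in\mathbb{C}^L$,
\begin{equation}\label{eq:main}
Z_\cM\bigl(\ketbra{\psi_\alpha}{\psi_\beta}+\hc\bigr)\le16z\norm{\alpha}_1\norm{\beta}_1.
\end{equation}
In particular, for all $a,b$, all $c\in\{0,1\}$, and every unit vector $\ket{\psi'}\in N_k(\ket{\psi},\cU)$,
\begin{align}
Z_\cM\bigl(i^cV_aPV_b^\dagger+\hc\bigr)&\le16z,\label{eq:element}\\
Z_\cM\bigl(\proj{\psi'}\bigr)&\le8zL\norm{G^+}_2.\label{eq:state}
\end{align}
\end{theorem}

Lemma~\ref{lem:had} and Theorem~\ref{th:main} are proved in Appendix~\ref{app:proofs}. When $z$ and $\abs{\cU}$ are $O(\poly(m))$ and $k=O(1)$, we have $L=O(\poly(m))$. The right sides of Eqs.~\eqref{eq:element} and~\eqref{eq:state} are then $O(\poly(m))$ and $O(\poly(m,\norm{G^+}_2))$, which are the two assertions of Theorem~1 of Ref.~\cite{wong}. Each circuit in the proof has two ancillas and at most $2k$ controlled generators.

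\section{DFE Cost: Examples}

We first recover the application that motivates the theorem in Ref.~\cite{wong}.

\begin{corollary}
Let $\Pi$ project onto $N_k(\ket{\psi},\cU)$, let $d=\tr\Pi$, and put $Z_*=8zL\norm{G^+}_2$. For $\epsilon,\delta\in(0,1)$ and any state $\rho$, one can estimate $\Pi\rho\Pi$ to Frobenius error $\epsilon$, with failure probability at most $\delta$, from $O(d^4Z_*^2\epsilon^{-2}\ln(2d/\delta))$ measurements in $\cM$.
\end{corollary}

In an orthonormal basis $\{\ket{e_n}\}$ of the neighborhood, the $d^2$ real parameters of $\Pi\rho\Pi$ are the means of operators $(i^c\ketbra{e_n}{e_l}+\hc)/2$. Each has cost at most $Z_*$ by Lemma~\ref{lem:gram} and Eq.~\eqref{eq:main}. Take a decomposition of cost $w\le2Z_*$ and measure $M_j$ with probability $\abs{f_j}r(M_j)/w$. Subtract the midpoint of its values from the result and multiply by $w\sgn(f_j)/r(M_j)$. The output lies in $[-w/2,w/2]$, and its mean is the desired parameter up to a known additive constant. By Hoeffding's inequality~\cite{hoeffding}, the average of $t$ outputs deviates from its mean by more than $\epsilon'$ with probability at most $2e^{-2t\epsilon'^2/w^2}$. Taking $\epsilon'=\epsilon/(2d)$ and a union bound proves the corollary.

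Next, we show that the three factors in Eq.~\eqref{eq:state} are needed simultaneously.

\begin{proposition}\label{prop:sharp}
For every even $L\ge2$ and all $z,\kappa\ge1$, there is an instance on $L$ qubits with $k=1$, $L$ spanning states, base cost $z$, and $\norm{G^+}_2=\kappa$, in which some state of the neighborhood has cost at least $zL\kappa$.
\end{proposition}

We use the standard comparison with distinguishability under restricted measurements~\cite{mww}. Suppose that, for every $M\in\cM$, the outcome distributions of $\rho$ and $\rho'$ are within total variation distance $\tau$. Then $\abs{\tr[M(\rho-\rho')]}\le\tau r(M)$, so every $\cO$ of finite cost obeys
\begin{equation}\label{eq:tv}
\abs{\tr[\cO(\rho-\rho')]}\le\tau Z_\cM(\cO).
\end{equation}

Choose $\theta\in(0,\pi/4]$ with $\sin^22\theta=1/\kappa$, and set
\begin{equation}
\ket{\psi}=(\cos\theta\ket{0}+\sin\theta\ket{1})^{\otimes L},\quad V_a=\sigma_z^{(1)}\sigma_z^{(a)}.
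\end{equation}
Here $V_1=I$ and $\cU=\{V_2,\dots,V_L\}$. Let $\cM'$ contain only the POVM $\{P/z,I-P/z\}$ with values $1$ and $0$, so that the base cost is $z$. The matrix $G$ has diagonal entries $1$ and off-diagonal entries $1-1/\kappa$. Its least eigenvalue is $1/\kappa$, attained on all vectors whose entries sum to zero. Hence $\alpha_a=(-1)^{a-1}\sqrt{\kappa/L}$ gives a unit vector $\ket{\psi_\alpha}$.

Now compare the two inputs
\begin{equation}
\ket{\chi_\pm}=\bigl(\ket{01\cdots01}\pm\ket{10\cdots10}\bigr)/\sqrt2.
\end{equation}
Their fidelities with $\ket{\psi}$ are some $q>0$ and $0$, respectively. Both satisfy $V_a\ket{\chi_\pm}=(-1)^{a-1}\ket{\chi_\pm}$, so their fidelities with $\ket{\psi_\alpha}$ are $L\kappa q$ and $0$. For the same reason, each controlled gate leaves the system unchanged and applies the same phase to its ancilla for both inputs. Only the final measurement can tell the inputs apart, so we may take $\tau=q/z$. Equation~\eqref{eq:tv} gives $Z_\cM(\proj{\psi_\alpha})\ge zL\kappa$, as claimed.

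\section{Discussion and Conclusion}

The proof is short because unit measurements appear on both sides of Eq.~\eqref{eq:key}, so the identity can be applied to its own output. Keeping the coefficients complex until the last step then treats real and imaginary parts, diagonal and off-diagonal elements, and superpositions together.

In conclusion, the neighborhood theorem of Wong et al.\ follows from two ordinary Hadamard tests, and the worst-case cost is $zL\norm{G^+}_2$ up to a factor of $8$. The lower bound concerns $Z_\cM$, and hence estimators that are unbiased on every input. It would be interesting to determine how much a small bias can save when $G$ is badly conditioned.

\appendix

\section{Supplementary Materials for Section~\ref{sec:dfe}}

\subsection{Proofs of Lemma~\ref{lem:had} and Theorem~\ref{th:main}}\label{app:proofs}

\subsubsection{Lemma~\ref{lem:had}}

\begin{proof}
Let a new ancilla in $\ket{+}$ control all the gates of $V$. This applies the isometry
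\begin{equation}
J=\bigl(\ket{0}\otimes I+\ket{1}\otimes V^\dagger\bigr)/\sqrt2.
\end{equation}
Then run $B$, measure $\sigma_x$ or $\sigma_y$ on the new ancilla, and multiply the two results. This gives unit measurements with operators $B_{x,y}=J^\dagger(\sigma_{x,y}\otimes B)J$. Since $\sigma_x-i\sigma_y=2\ketbra{1}{0}$, we have $B_x-iB_y=VB$. The second identity is the adjoint of the first.
\end{proof}

\subsubsection{Theorem~\ref{th:main}}

\begin{proof}
Take any decomposition $P=CI+\sum_jf_jM_j$ over $\cM'$, and let $w$ be its cost. Terms with $r(M_j)=0$ can be absorbed into $C$. Let $\mu_j$ be the mean of $M_j$ in a fixed state orthogonal to $\ket{\psi}$. Then $C+\sum_jf_j\mu_j=0$, so
\begin{equation}
P=\sum_jg_jB_j,\qquad B_j=\frac{M_j-\mu_jI}{r(M_j)},
\end{equation}
where $g_j=f_jr(M_j)$ and $\sum_j\abs{g_j}=w$. Each $B_j$ is a unit measurement, because $\mu_j$ is an average of the values of $M_j$. Now expand
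\begin{equation}
\ketbra{\psi_\alpha}{\psi_\beta}=\sum_{a,b,j}\alpha_a\beta_b^*g_j\,V_aB_jV_b^\dagger.
\end{equation}
By Lemma~\ref{lem:had}, used on the right and then on the left, $V_aB_jV_b^\dagger$ is a sum of four unit measurements with coefficients of modulus one. Hence $\ketbra{\psi_\alpha}{\psi_\beta}$ is a combination of unit measurements whose coefficients have $\ell_1$ norm $4w\norm{\alpha}_1\norm{\beta}_1$. Adding the adjoint replaces each coefficient by twice its real part, and each range is at most $2$. The resulting cost is at most $16w\norm{\alpha}_1\norm{\beta}_1$, and the infimum over decompositions of $P$ gives Eq.~\eqref{eq:main}.

Equation~\eqref{eq:element} is the case where $\alpha_a=i^c$, $\beta_b=1$, and all other entries vanish. For Eq.~\eqref{eq:state}, take $\beta=\alpha$ from Lemma~\ref{lem:gram} and divide by two.
\end{proof}

\subsection{Other conventions for the controlled gates}\label{app:conv}

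The description of $\cM$ in Ref.~\cite{wong} can be read more strictly than Definition~\ref{def:had} in two ways. We show that the proof covers each reading under which the statement is true.

\emph{One gate per ancilla.} If an ancilla may control only one generator, apply Lemma~\ref{lem:had} to each factor of $V_a$ and $V_b$ separately. There are then $4^k$ terms in place of four. All bounds are multiplied by $4^{k-1}$, which is a constant for $k=O(1)$.

\emph{No inverse gates.} Suppose that the gate labeled $U$ applies a controlled $U$ to the state. Nothing changes if $\cU$ is closed under inverses. In general, Lemma~\ref{lem:had} now holds for adjoints of words, so Eq.~\eqref{eq:main} holds with each $V_a$ replaced by any power $(V_a^\dagger)^{n_a}$ with $n_a\ge0$. In finite dimension, the positive powers of a unitary come arbitrarily close to $I$ by compactness. We can therefore make $(V_a^\dagger)^{n_a}$ arbitrarily close to $V_a$. Also, $Z_\cM$ is a seminorm on the finite-dimensional subspace where it is finite, so its sublevel sets are closed. Passing to the limit gives Theorem~\ref{th:main} with the same constants. The circuits may be long, but $Z_\cM$ does not count gates.

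\emph{The remaining cases.} Without inverse gates, the statement fails if the dimension is infinite or if each ancilla controls only one gate. To see this, let $\cU$ contain only the shift $U\ket{n}=\ket{n+1}$ on $\mathbb{Z}$ or on $\mathbb{Z}_D$, where $D=2^m\ge4$. Take $\ket{\psi}=\ket{0}$ and $k=1$, and let $\cM'$ contain only the test $\{P,I-P\}$. Then $z=1$ and $G=I$.

Every circuit commutes with $U$, so the inputs $\ket{1}$ and $\ket{2}$ give the same ancilla statistics. Their full outcome distributions are thus within distance $p_1+p_2$, where $p_n$ is the probability of the outcome $P$ on input $\ket{n}$. On $\mathbb{Z}$ we have $p_1=p_2=0$, so $Z_\cM(\proj{1})=\infty$ by Eq.~\eqref{eq:tv}. On $\mathbb{Z}_D$, with $t$ gates controlled by separate ancillas, $p_n$ is the probability that a $\mathrm{Binomial}(t,1/2)$ variable is congruent to $-n$ modulo $D$. This vanishes for $t<D-2$. Otherwise it is at most $1/D+O(t^{-1/2})$, because the binomial distribution is unimodal with largest weight $O(t^{-1/2})$. Hence $Z_\cM(\proj{1})=\Omega(2^{m/2})$.

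\section{Measurement contrast}\label{app:contrast}

Theorem~2 of Ref.~\cite{wong} is proved there by building a sequence of measurement ensembles and estimating its convergence. The classical nearest-point argument for separating convex sets gives the result in one step.

Let the Hilbert space have finite dimension $D$, and let $\cM$ be any set of measurements with nonzero ranges. Write $\widetilde{A}=A-\tr(A)I/D$ and $\widehat{M}=\widetilde{M}/r(M)$. Given a Hermitian $\cO$, let $Q$ project the Hermitian operators orthogonally onto the complement of $\spn\{I,\cO\}$ in the Frobenius inner product.

\begin{definition}
For Hermitian $\varsigma$, let $Y(M,\varsigma)=\tr(\widehat{M}\widetilde{\cO})$ if $\tr[\widehat{M}Q(\varsigma)]\le0$, and $Y(M,\varsigma)=0$ otherwise. The measurement contrast of Ref.~\cite{wong} is
\begin{equation}
Y_\cM(\cO)=\inf_\varsigma\sup_{M\in\cM}Y(M,\varsigma).
\end{equation}
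\end{definition}

\begin{theorem}
Whenever $Y_\cM(\cO)$ is positive, $Z_\cM(\cO)\le\norm{\widetilde{\cO}}_F^2/Y_\cM(\cO)$.
\end{theorem}

\begin{proof}
Fix $0<y<Y_\cM(\cO)$, and let $K$ be the closed convex hull of those $\widehat{M}$ with $\tr(\widehat{M}\widetilde{\cO})\ge y$. This set is nonempty, and it is compact because $\norm{\widehat{M}}_2\le1$. We have $Z_\cM\le1$ on $K$, since $Z_\cM(\widehat{M})\le1$ and the sublevel sets of $Z_\cM$ are closed and convex.

Choose $A\in K$ minimizing $\norm{Q(A)}_F$, and put $\varsigma=Q(A)$. Minimality along the segment from $A$ to any $A'\in K$ gives $\tr(A'\varsigma)\ge\norm{\varsigma}_F^2$. On the other hand, some $M$ has $Y(M,\varsigma)>y$, which implies $\widehat{M}\in K$ and $\tr(\widehat{M}\varsigma)\le0$. Therefore $\varsigma=0$. As $A$ is traceless, $A=s\widetilde{\cO}$ for a real $s$, and $s\norm{\widetilde{\cO}}_F^2=\tr(A\widetilde{\cO})\ge y$. Thus
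\begin{equation}
Z_\cM(\cO)=Z_\cM(A)/s\le\norm{\widetilde{\cO}}_F^2/y.
\end{equation}
Letting $y$ increase to $Y_\cM(\cO)$ completes the proof.
\end{proof}

\end{document}
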